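\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\reals{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\F{{\cal F}}
\def\N{{\cal N}}
\def\cS{{\cal S}}
\def\cV{{\cal V}}
\def\cZ{{\cal Z}}
\def\eps{\varepsilon}
\def\minimize{\mathop{\rm minimize}\limits}
\def\st{\mathop{\rm subject\ to}}
\def\ovr{\mathop{\rm over}\ }
\def\tr{\mathop{\rm tr}\nolimits}
\def\proj{\mathop{\rm proj}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Hidden dimensionality and the complexity of convex stochastic optimization and control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of dynamic programming grows exponentially with the dimension of the state, but that dimension depends on how the problem is formulated. This paper shows that, in convex stochastic control with Lipschitz costs, a low dimensional formulation need not be found. It suffices that one exists. We give a randomized subgradient algorithm whose expected cost exceeds that of the best feasible policy of rank $\rho$ by at most $\eps$. The rank counts the linear features of the past that a policy carries from one stage to the next. The number of subgradient evaluations is polynomial in $\rho$, the horizon $T$ and the inverse relative accuracy, and it does not depend on the dimensions of the states, the controls or the noises. For finitely supported noises it is quadratic in $\rho$, which is optimal. Any convex decision-hazard-decision reformulation with a $d$-dimensional state and Lipschitz Bellman functions yields an $\eps$-optimal policy of rank $O((T/\eps)^{d/2})$. Up to a polynomial factor of fixed degree, the algorithm thus attains the bound $(T/\eps)^d$ known for stochastic dual dynamic programming on the reformulation, without being given the reformulation.
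\end{abstract}

\noindent\textbf{Keywords.} Stochastic optimal control, dynamic programming, convexity, complexity, low rank approximation
\newline
\newline
\noindent\textbf{AMS subject classification codes.} 93E20, 90C15, 90C39, 90C60

\section{Introduction}

Let $\xi=(\xi_t)_{t=1}^T$ be independent random variables with values in arbitrary measurable spaces, let $\F_t$ be the $\sigma$-algebra generated by $\xi^t:=(\xi_1,\dots,\xi_t)$ and let $\N$ be the space of adapted processes. We study the control problem
\begin{equation}\label{oc}
\begin{aligned}
&\minimize && E\Bigg[\sum_{t=0}^{T-1}L_t(X_t,U^b_t,U^a_{t+1})+L_T(X_T)\Bigg]\ \ovr (X,U)\in\N,\\
&\st && X_t=A_tX_{t-1}+B^b_tU^b_{t-1}+B^a_tU^a_t+W_t\quad t=1,\dots,T\ a.s.,\\
& && U_t\in D_t\quad t=0,\dots,T\ a.s.
\end{aligned}
\end{equation}
Here $X_0\in\reals^N$ is given and $U_t:=(U^a_t,U^b_t)$ collects the controls chosen at time $t$, with $U_0:=U^b_0$ and $U_T:=U^a_T$. The costs $L_t$ are convex normal integrands. The coefficients $A_t$, $B^b_t$, $B^a_t$, $W_t$ and the closed convex sets $D_t$ are $\F_t$-measurable. All random objects are regarded as functions of the {\em scenario} $\xi$. The data may depend on the whole history of the noises, so it need not be stagewise independent or Markovian.

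Problem \eqref{oc} is in the ``decision-hazard-decision'' format of Carpentier et al.\ \cite{ccdmt}. Pennanen and Perkki\"o \cite{pp25} developed its dynamic programming theory in the convex case. Their motivation was computational. In hazard-decision format, the same problem needs $U^b_t$ as an additional state variable, and the performance of stochastic dual dynamic programming (SDDP) \cite{pp91} deteriorates quickly with the dimension. Indeed, with a $d$-dimensional state, the known iteration bounds for accuracy $\eps$ are of the order $(T/\eps)^d$ up to polynomial factors; see \cite{lan22,zs22,fl23} and, for randomly sampled forward passes, \cite{lec26}. SDDP cannot avoid exponential dependence on $d$; see \cite{zs22}.

The complexity thus seems to depend on the skill of the modeller. A low dimensional formulation may be hidden behind a change of the information structure as in \cite{pp25}, a change of coordinates, auxiliary variables or a reallocation of expected costs between stages. This raises the question of whether one algorithm can solve every convex problem at the rate of its {\em best} formulation.

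This paper answers the question in the affirmative for problems with bounded controls and Lipschitz costs. We replace the dimension of the state by the {\em rank} of a policy, which refers to no formulation, and show that 1.\ a policy almost as good as the best one of rank $\rho$ can be computed in time polynomial in $\rho$, $T$ and $1/\eps$, 2.\ every convex reformulation with a $d$-dimensional state and Lipschitz Bellman functions gives rise to an $\eps$-optimal policy of rank $O((T/\eps)^{d/2})$, 3.\ the dependence of our bound on $\rho$ is optimal for finitely supported noises. The first result holds whether or not there are low dimensional Bellman equations. It compares the computed policy at once with all finite-state controllers, all linear dynamic controllers and all networks with one hidden layer of a given size.

Earlier dimension-free methods pay an exponential price elsewhere. The bounds for dynamic stochastic approximation \cite{lz21} and bidirectional SDDP \cite{bg26} are exponential in $T$. Zhang and Jaillet \cite{zj25} use, as we do, a first order method in the space of policies. They evaluate its iterates recursively and need $O(T\min\{e^{C/\eps^2},(C/\eps)^{2T}\})$ gradients for accuracy $T\eps$. Decision rule methods such as \cite{kwg11} optimize over the span of features fixed in advance, while the policies of a given rank form a nonconvex set whose features are unknown. Tensor methods for Bellman equations such as \cite{gkm18} separate the coordinates of a given state. Our rank is a tensor-train rank \cite{ose11} that separates past noises from future ones. In automata theory, it is known as the Hankel rank; see \cite{bbbkv}.

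The algorithm builds on ideas from learning theory. Gopalan, Kalai and Klivans \cite{gkk08} learn decision trees by a subgradient method whose steps are replaced by sparse Fourier approximations. These are found by the method of Kushilevitz and Mansour \cite{km93}, which joins several random prefixes to a common suffix. Our compression step samples in the same way, but it constructs its own basis in a sweep through the stages. Such a sweep was used for quantum states in \cite{cra10}, and \cite[Theorem~B.2]{bak24} showed that it competes with the best low rank approximation even when the input is far from having low rank. We need a version for adapted vector-valued processes on general probability spaces that uses point evaluations only.

Section~\ref{sec:main} states the three main results, which are proved in Section~\ref{sec:proofs}. The first rests on the compression procedure of Section~\ref{sec:comp} and the subgradient method of Section~\ref{sec:sub}, and the second on the construction in Section~\ref{sec:dim}. Section~\ref{sec:ext} treats state constraints and a stopping criterion.

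\section{Complexity of optimal control}\label{sec:main}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for the operator norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$. The symbols $E$ and $E_t$ denote the expectation and the $\F_t$-conditional expectation with respect to $\xi$. Expectation with respect to the samples drawn by an algorithm is denoted by $\EE$.

Let $n$ be the total dimension of $U=(U_t)_{t=0}^T$ and $D:=D_0\times\dots\times D_T$. A {\em feasible policy} is a $U\in\N$ with $U\in D$ almost surely. Eliminating the states expresses the total cost as a function $f(U,\xi)$ that is convex in $U$. We write $Ef(U)$ for the expected cost of a policy. The following is assumed throughout.
\begin{itemize}
\item[(A)] For every $\xi$, the set $D(\xi)$ is nonempty and contained in the ball of radius $R$ around the origin, and $f(\cdot,\xi)$ is finite on it. There is a jointly measurable function $g$ with $|g|\le\kappa$ and
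\[
f(x',\xi)\ge f(x,\xi)+g(x,\xi)\cdot(x'-x)\quad\forall x,x'\in D(\xi).
\]
The cost is integrable for one, and thus for every, feasible policy.
\end{itemize}
For example, if the $L_t$ are $1$-Lipschitz and the system matrices are contractions, then $\kappa=O(T^{3/2})$.

A {\em call} is an evaluation of $g$ at one point $(x,\xi)$. This amounts to one pass through the system equations and one through their adjoint along a single scenario. Besides making calls, an algorithm may sample the noises and project on the sets $D_t(\xi)$. Arithmetic operations and square roots are exact. The policies that we compute are functions of the noises, which are assumed observable.

Let $\xi_{>s}:=(\xi_{s+1},\dots,\xi_T)$ and, for $w\in\N$, let $w_{>s}:=(0,\dots,0,w_{s+1},\dots,w_T)$. We say that $w$ has {\em rank} at most $\rho$ if, for every $s=1,\dots,T-1$,
\begin{equation}\label{rank}
w_{>s}=\sum_i e_i(\xi^s)\,\psi_i(\xi_{>s})\quad a.s.
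\end{equation}
with at most $\rho$ terms, where the $e_i$ are real-valued and square integrable and the $\psi_i$ are vector-valued and measurable. We will also use the seminorm
\[
\|w\|_*:=\sum_{s=1}^{T-1}\inf\sum_i\|e_i\|\,\|\psi_i\|,
\]
where the infimum is over all finite or $L^2$-convergent expansions \eqref{rank}. In a finite expansion, we may take the $e_i$ orthonormal, and then $\sum_i\|\psi_i\|^2=\|w_{>s}\|^2$ by independence. A feasible policy of rank at most $\rho$ thus satisfies
\begin{equation}\label{nuc}
\|w\|_*\le TR\sqrt\rho.
\end{equation}

\begin{theorem}[Complexity with respect to rank]\label{thm:rank}
There is a randomized algorithm that, given an integer $\rho\ge1$ and $\eps\in(0,\kappa R]$, returns a feasible policy $\bar U$ with
\[
\EE[Ef(\bar U)]\le Ef(U)+\eps
\]
for every feasible policy $U$ with $\|U\|_*\le TR\sqrt\rho$ and, in particular, for every feasible policy of rank at most $\rho$.
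\begin{enumerate}
\item If each $\xi_t$ takes at most $m$ values, with known probabilities, the algorithm makes
\[
O\big(m\,\rho^2\,T^5(\kappa R/\eps)^{10}\big)
\]
calls, and $\bar U$ can be evaluated without further calls.
\item For arbitrary noises, the number of calls needed to construct $\bar U$ and to evaluate it nonanticipatively along a scenario is bounded by a universal polynomial in $\rho$, $T$ and $\kappa R/\eps$.
\end{enumerate}
In both cases, the numbers of samples, projections and arithmetic operations are polynomial in $n$ and the bound on the number of calls.
\end{theorem}

Nothing is assumed above about the optimal policy or the cost-to-go functions. The following describes some of the policies with which $\bar U$ competes, provided they are feasible.

\begin{remark}\label{rem:ex}
A linear controller
\[
\chi_t=M_t(\xi_t)\chi_{t-1},\qquad U_t=C_t(\xi_t)\chi_{t-1}
\]
with a square integrable memory $\chi_t\in\reals^\rho$ has rank at most $\rho$, whatever the measurable functions $M_t$ and $C_t$ are. Taking the $\chi_t$ to be coordinate vectors gives all controllers with $\rho$ memory states. Rank is subadditive, so $k$ such controllers acting in parallel have rank at most $k\rho$, although they have $\rho^k$ joint states.

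Consider next a policy of the form
\[
U=\sum_j a_j\,\sigma_j\Big(\sum_t h_{jt}(\xi_t)\Big),
\]
where $a_j\in\reals^n$, each $\sigma_j$ is $1$-Lipschitz with $\sigma_j(0)=0$, and its argument stays in $[-b_j,b_j]$. Then $\|U\|_*\le3T\sum_j|a_j|b_j$. Indeed, reflection extends $\sigma_j$ to a $1$-Lipschitz function of period $4b_j$. By Parseval's identity and the Cauchy--Schwarz inequality, the absolute values of its Fourier coefficients sum to at most $(1+2/\sqrt3)b_j$. Each term $\cos(u+v)=\cos u\cos v-\sin u\sin v$, with $u$ a function of $\xi^s$ and $v$ a function of $\xi_{>s}$, contributes at most one to the infimum that defines $\|\cdot\|_*$.
\end{remark}

We now turn to reformulations. Consider a problem
\begin{equation}\label{ref}
\begin{aligned}
&\minimize && E\sum_{t=1}^TH_t(Z_{t-1},Y^b_{t-1},Y^a_t,Z_t,\theta_{t-1},\xi_t)\ \ovr(Z,Y)\in\N,\\
&\st && Z_t\in[0,1]^d\quad t=0,\dots,T,
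\end{aligned}
\end{equation}
where $d\ge1$ and the controls $Y_t=(Y^a_t,Y^b_t)$ have any finite dimension, with $Y_0=Y^b_0$ and $Y_T=Y^a_T$. The Markov chain $\theta_t=\vartheta_t(\theta_{t-1},\xi_t)$ starts from a given point of a finite set $\Theta$. For each $\theta\in\Theta$, the function $H_t$ is an extended real-valued convex normal integrand, bounded from below by an integrable function of $\xi_t$. This is the extended format of \cite{pp25}, with the wait-and-see controls kept explicit. Its Bellman functions are given on $[0,1]^d\times\Theta$ by $J_T=0$ and
\begin{equation}\label{be}
J_{t-1}(z,\theta)=\inf_{y^b}E\inf_{y^a,\,z'\in[0,1]^d}\big\{H_t(z,y^b,y^a,z',\theta,\xi_t)+J_t(z',\vartheta_t(\theta,\xi_t))\big\}.
\end{equation}
We call \eqref{ref} a {\em $\Lambda$-Lipschitz reformulation} of \eqref{oc}, where $\Lambda>0$, if
\begin{itemize}
\item[(R1)] there are linear maps $\Pi_t$ such that, whenever $(Z,Y)$ has a finite objective value in \eqref{ref}, the policy $U_t=\Pi_tY_t$ is feasible in \eqref{oc} and $Ef(U)$ does not exceed that value,
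\item[(R2)] the two problems have the same optimum value,
\item[(R3)] $J_t(\cdot,\theta)$ is finite and $\Lambda$-Lipschitz on $[0,1]^d$ in the $\ell^1$-norm for all $t=1,\dots,T-1$ and $\theta\in\Theta$.
\end{itemize}
Bounded states and Lipschitz Bellman functions are also the basis of the SDDP bounds in \cite{lan22,zs22}. No relation between $Z$ and $X$ is required.

\begin{theorem}[Complexity with respect to hidden dimension]\label{thm:dim}
If \eqref{oc} has a $\Lambda$-Lipschitz reformulation with a $d$-dimensional state, then, for every $\eps>0$, it has an $\eps$-optimal policy of rank at most
\begin{equation}\label{rho}
|\Theta|\Big(3+7\sqrt{d\Lambda T/\eps}\Big)^d.
\end{equation}
If $\eps\le\kappa R$ and $\rho$ is at least this number, the algorithm of Theorem~\ref{thm:rank} returns a policy that is $2\eps$-optimal in expectation. With the least such $\rho$ and noises as in part~1 of that theorem, it makes
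\[
O\Big(m\,|\Theta|^2\,T^5(\kappa R/\eps)^{10}\,\big(18+98\,d\Lambda T/\eps\big)^d\Big)
\]
calls.
\end{theorem}

The algorithm has no access to $H$, $Z$ or $\theta$. It thus benefits from both dimension reductions of \cite{pp25}, with respect to the decisions and with respect to the randomness, without being told of either.

\begin{remark}
If \eqref{oc} is the hazard-decision form of a decision-hazard-decision problem with bounded states and Lipschitz Bellman functions, then $d$ is the dimension of the state before augmentation. For an inventory with backlogging, a long lead time and bounded independent demands, the natural state lists all outstanding orders, while the inventory position of \cite{ks58} gives $d=1$. In that example, the costs of the two formulations agree only in expectation, which (R1) allows. If a reformulation splits into $k$ uncoupled problems of the form \eqref{ref}, we can apply Theorem~\ref{thm:low} below to each with accuracy $\eps/k$ and add up the ranks. For fixed $d$, the complexity is then polynomial in $k$, although the joint state has dimension $kd$.
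\end{remark}

The exponent of $\rho$ in part~1 of Theorem~\ref{thm:rank} cannot be lowered, even if a call also returns the value of $f$.

\begin{theorem}[Lower bound]\label{thm:lb}
Let $\rho=2^k$, $T=2k$, $m=2$ and $\kappa=R=1$, where $k\ge1$. Consider a randomized algorithm that makes at most $\rho^2/2$ calls and returns a feasible policy which makes no further calls. Its expected error is at least $1/2$ on some instance of \eqref{oc} that has an optimal policy of rank at most $\rho$.
\end{theorem}

We have not tried to optimize the powers of $T$ and $1/\eps$, and we make no claim about practical performance.

\section{Compression of stochastic processes}\label{sec:comp}

Let $y=(y_t)_{t=0}^T$ be an $\reals^n$-valued measurable function of $\xi$, not necessarily adapted, with $|y|\le1$ everywhere. This section constructs a linear controller $\tilde y$ from point evaluations of $y$. The controller need not be close to $y$. What we need is that every adapted process of low rank is almost as close to $\tilde y$ as it is to $y$.

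Given an integer $r\ge1$, let $\lambda:=2/r$. The {\em compression} of $y$ is defined as follows.
\begin{enumerate}
\item[0.] {\bf Initialization:} Let $\tilde y_0$ be the average of $y_0$ over $r$ independent scenarios and let $\phi_0:=1$. Carry out the following for $t=1,\dots,T$.
\item {\bf Sampling:} For $i,j=1,\dots,r$, draw independent copies $\alpha^{ij}$ of $\xi^{t-1}$ and $\beta^j$ of $\xi_{>t}$. For a value $z$ of $\xi_t$, let
\[
V_j(z):=\frac1r\sum_{i=1}^ry(\alpha^{ij},z,\beta^j)\,\phi_{t-1}(\alpha^{ij})^\top,\qquad
S(z):=\frac1{\sqrt r}\begin{bmatrix}V_1(z)\\ \vdots\\ V_r(z)\end{bmatrix}.
\]
\item {\bf Normalization:} Let $G:=E[S(\xi_t)S(\xi_t)^\top]$. Choose a positive semidefinite $\hat G$ with
\begin{equation}\label{gram}
\|\hat G-G\|_{op}\le\lambda
\end{equation}
and compute the Cholesky factorization $QQ^\top=\hat G+\lambda I$.
\item {\bf Update:} Let $M_t(z):=Q^{-1}S(z)$ and let $C_t(z)$ consist of the rows of $\frac1r\sum_jV_j(z)$ that correspond to $y_t$. Set
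\[
\phi_t:=M_t(\xi_t)\phi_{t-1},\qquad\tilde y_t:=C_t(\xi_t)\phi_{t-1}.
\]
\end{enumerate}
The matrix $\hat G$ may be random, as long as the samples of each stage are independent of everything chosen at the earlier stages. For $t\ge1$, the feature vector $\phi_t$ is a bounded $\reals^{rn}$-valued function of $\xi^t$. We write $\EE_{t-1}$ for the expectation conditional on everything chosen before stage $t$, and $\tau_t:=E|\phi_t|^2$.

\begin{lemma}\label{lem:feat}
We have $E[\phi_t\phi_t^\top]\preceq I$ and $\EE\tau_t\le r$ for all $t$. Moreover, at stage $t\ge1$,
\begin{equation}\label{mom}
\EE_{t-1}\big[|V_j(z)|^2\,\big|\,\beta^j\big]\le1+\tau_{t-1}/r
\end{equation}
for all $j$ and $z$.
\end{lemma}

\begin{proof}
The first two claims are clear for $t=0$. Assume them for $t-1$. The first one gives Bessel's inequality $|E[u\phi_{t-1}]|\le\|u\|$ for real-valued $u\in L^2$. Applying it to each component of $y(\cdot,z,\beta^j)$ shows that the conditional mean of $V_j(z)$ has Frobenius norm at most one. The $r$ terms of $V_j(z)$ are conditionally independent with second moments at most $\tau_{t-1}$, so \eqref{mom} follows.

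By \eqref{gram}, $G\preceq\hat G+\lambda I$. Since $\xi_t$ is independent of $\xi^{t-1}$, we get
\begin{equation}\label{contr}
E[\phi_t\phi_t^\top]\preceq E[M_t(\xi_t)M_t(\xi_t)^\top]=Q^{-1}GQ^{-\top}\preceq I.
\end{equation}
Taking traces and using $QQ^\top\succeq\lambda I$ gives $\tau_t\le\tr G/\lambda$. By \eqref{mom},
\[
\EE\tr G=\frac1r\sum_j\EE E|V_j(\xi_t)|^2\le2,
\]
so $\EE\tau_t\le2/\lambda=r$.
\end{proof}

For a real-valued square integrable function $u$ of $\xi^t$, let
\[
P_tu:=\phi_t\cdot E[u\phi_t].
\]
By Lemma~\ref{lem:feat}, $P_t$ is a self-adjoint contraction. We extend it to functions of $\xi$ by holding $\xi_{>t}$ fixed, and to vector-valued functions componentwise. In particular, $P_0$ is the identity. The next lemma says that passing from $P_{t-1}$ to $P_t$ hardly changes the correlation of $y$ with any given product of a function of the past and a function of the future.

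\begin{lemma}\label{lem:key}
Let $e=e(\xi^t)$ be real-valued and $\psi=\psi(\xi_{>t})$ be $\reals^n$-valued, both square integrable and not depending on the samples. Then
\[
\EE\,|\langle(P_{t-1}-P_t)y,e\psi\rangle|\le\frac4{\sqrt r}\|e\|\,\|\psi\|.
\]
\end{lemma}

\begin{proof}
Let $\cal H$ be the Hilbert space of square integrable functions of $\xi_t$ with as many components as $\phi_{t-1}$. Define $\Psi:L^2(\F_t)\to{\cal H}$ and $\cS:{\cal H}\to\reals^{rn}$ by
\[
(\Psi u)(z):=E[u(\xi^{t-1},z)\phi_{t-1}],\qquad\cS v:=E[S(\xi_t)v(\xi_t)].
\]
The operator $\Psi$ is a contraction, $\Psi^*\Psi=P_{t-1}$, $(\cS^*c)(z)=S(z)^\top c$ and $\cS\cS^*=G$. Since $E[u\phi_t]=Q^{-1}\cS\Psi u$, we have
\[
P_{t-1}-P_t=\Psi^*\Delta\Psi\quad\text{on }L^2(\F_t),\qquad\text{where }\Delta:=I-\cS^*(\hat G+\lambda I)^{-1}\cS.
\]
With $u:=E_t[y\cdot\psi]$, Fubini's theorem now gives
\begin{equation}\label{k1}
|\langle(P_{t-1}-P_t)y,e\psi\rangle|=|\langle\Delta\Psi u,\Psi e\rangle|\le\|e\|\,\|\Delta\Psi u\|.
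\end{equation}

We first show that $\Delta\cS^*$ is small. By \eqref{contr}, $Q^{-1}\cS$ is a contraction, so $0\preceq\Delta\preceq I$. By \eqref{gram}, $\hat G+\lambda I\preceq G+2\lambda I$, so
\[
\cS\Delta^2\cS^*\preceq\cS\Delta\cS^*=G-G(\hat G+\lambda I)^{-1}G\preceq G-G(G+2\lambda I)^{-1}G\preceq2\lambda I.
\]
Thus $\|\Delta\cS^*\|_{op}\le2/\sqrt r$ for every outcome of the samples.

Next, we approximate $\Psi u$ by an element of the range of $\cS^*$. The vector $c:=r^{-1/2}(\psi(\beta^j))_{j=1}^r$ satisfies $\EE|c|^2=\|\psi\|^2$ and
\[
\cS^*c=\frac1r\sum_{j=1}^rV_j(\cdot)^\top\psi(\beta^j).
\]
Conditionally on the earlier stages, the terms of this sum are independent elements of $\cal H$ with mean $\Psi u$. By \eqref{mom}, their second moments are at most $(1+\tau_{t-1}/r)\|\psi\|^2$. Hence $\EE\|\Psi u-\cS^*c\|^2\le2\|\psi\|^2/r$ and
\[
\EE\|\Delta\Psi u\|\le\EE\|\Delta\cS^*c\|+\EE\|\Psi u-\cS^*c\|\le\frac{2+\sqrt2}{\sqrt r}\|\psi\|.
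\]
Combining this with \eqref{k1} completes the proof.
\end{proof}

\begin{theorem}[Compression]\label{thm:comp}
For every square integrable $w\in\N$,
\[
\EE\|\tilde y-w\|^2\le\|y-w\|^2+\frac{8\|w\|_*}{\sqrt r}+\frac{2(T+1)}r.
\]
\end{theorem}

\begin{proof}
Let $\bar y_0:=Ey_0$ and $\bar y_t:=P_{t-1}E_ty_t$ for $t\ge1$. Then $\|\bar y\|\le\|y\|$, so
\begin{equation}\label{c1}
\|\bar y-w\|^2\le\|y-w\|^2+2\langle y-\bar y,w\rangle.
\end{equation}
Since $w$ is adapted, $E_t$ commutes with $P_{t-1}$ and $P_0=I$, we have
\[
\langle y-\bar y,w\rangle=\sum_{t=1}^T\langle(I-P_{t-1})y_t,w_t\rangle=\sum_{s=1}^{T-1}\langle(P_{s-1}-P_s)y,w_{>s}\rangle.
\]
We expand each $w_{>s}$ as in \eqref{rank}, apply Lemma~\ref{lem:key} termwise and take the infimum over the expansions. This gives
\begin{equation}\label{c2}
\EE|\langle y-\bar y,w\rangle|\le4\|w\|_*/\sqrt r.
\end{equation}

It remains to compare $\tilde y$ with $\bar y$. For $t\ge1$, we have $\bar y_t=\bar C_t(\xi_t)\phi_{t-1}$, where $\bar C_t(z):=\EE_{t-1}C_t(z)$. In other words, $\bar y_t=\EE_{t-1}\tilde y_t$, so
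\[
\EE\|\tilde y_t-w_t\|^2=\EE\|\bar y_t-w_t\|^2+\EE\|\tilde y_t-\bar y_t\|^2.
\]
By Lemma~\ref{lem:feat} and the conditional independence of $V_1,\dots,V_r$,
\[
\EE\|\tilde y_t-\bar y_t\|^2\le\EE E|C_t(\xi_t)-\bar C_t(\xi_t)|^2\le2/r.
\]
The same decomposition holds for $t=0$, with the last term at most $1/r$. Summing over $t$ and using \eqref{c1} and \eqref{c2} proves the claim.
\end{proof}

\section{A subgradient method in the space of policies}\label{sec:sub}

This section studies the problem
\begin{equation}\label{sp}
\minimize\quad Ef(x)\quad\ovr x\in\N\quad\st\quad x\in D\ a.s.,
\end{equation}
where $f$ is any convex normal integrand satisfying (A). The format has no system state, and the cost need not be a sum over stages.

Given positive integers $K$ and $r$, let $\gamma:=R/(\kappa\sqrt K)$. The algorithm proceeds as follows, with all projections taken scenariowise.
\begin{enumerate}
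\item[0.] {\bf Initialization:} Let $x^1:=\proj_D(0)$. Carry out steps 1 and 2 for $k=1,\dots,K$.
\item {\bf Subgradient step:} Define $y^k(\xi):=x^k(\xi)-\gamma g(x^k(\xi),\xi)$.
\item {\bf Compression:} Using new samples, compute the compression $\tilde y^k$ of $y^k/(2R)$ and let $x^{k+1}:=\proj_D(2R\tilde y^k)$.
\item {\bf Output:} Return $\bar x:=\frac1K\sum_{k=1}^Kx^k$.
\end{enumerate}
Since $D$ is the product of the adapted sets $D_t$, the iterates and their average are feasible policies. Moreover, $|y^k|\le R+\gamma\kappa\le2R$, as the compression requires.

When the noises are finitely supported with known probabilities, we take $\hat G=G$ in each compression. Otherwise, we draw $p:=K^3T^2r^4$ further independent copies $z^l$ of $\xi_t$ and take
\begin{equation}\label{emp}
\hat G:=\frac1p\sum_{l=1}^pS(z^l)S(z^l)^\top,
\end{equation}
without checking \eqref{gram}.

\begin{theorem}[Convergence]\label{thm:conv}
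For every feasible policy $w$,
\[
\EE[Ef(\bar x)]\le Ef(w)+\frac{2\kappa R}{\sqrt K}+8\kappa\sqrt{\frac Kr}\,\|w\|_*+\frac{4(T+1)\kappa R\sqrt K}r.
\]
\end{theorem}

\begin{proof}
Assume first that \eqref{gram} always holds. By (A),
\[
\|y^k-w\|^2\le\|x^k-w\|^2-2\gamma[Ef(x^k)-Ef(w)]+\gamma^2\kappa^2.
\]
The projection on $D$ does not increase the distance to $w$. Applying Theorem~\ref{thm:comp} to $y^k/(2R)$ and $w/(2R)$, conditionally on the earlier iterations, thus gives
\[
\EE\|x^{k+1}-w\|^2\le\EE\|y^k-w\|^2+\frac{16R\|w\|_*}{\sqrt r}+\frac{8(T+1)R^2}r.
\]
We combine the two inequalities and sum over $k$. Since $\|x^1-w\|\le\|w\|\le R$ and $Ef$ is convex,
\[
\EE[Ef(\bar x)]-Ef(w)\le\frac{R^2}{2\gamma K}+\frac{\gamma\kappa^2}2+\frac{8R\|w\|_*}{\gamma\sqrt r}+\frac{4(T+1)R^2}{\gamma r}.
\]
This is the claimed bound with $\kappa R/\sqrt K$ to spare.

Consider now the choice \eqref{emp}. We compare the algorithm with an auxiliary one that uses the same samples but replaces $\hat G$ by $G$ whenever \eqref{gram} fails. The above bound and Lemma~\ref{lem:feat} apply to the auxiliary algorithm. At stage $t$ of any of its compressions,
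\[
\sup_z|S(z)|^2\le\hat\tau:=\frac1{r^2}\sum_{i,j}|\phi_{t-1}(\alpha^{ij})|^2\qquad\text{and}\qquad\EE\hat\tau=\EE\tau_{t-1}\le r.
\]
Given $S$, the matrix \eqref{emp} is an average of $p$ independent matrices with mean $G$ and Frobenius norm at most $\hat\tau$. Its expected distance from $G$ is therefore at most $r/\sqrt p$. By Markov's inequality, it is replaced with probability at most $r^2/(2\sqrt p)$. The outputs of the two algorithms thus differ with probability at most
\[
\frac{KTr^2}{2\sqrt p}=\frac1{2\sqrt K}.
\]
The expected costs of two feasible policies differ by at most $2\kappa R$, so this adds at most $\kappa R/\sqrt K$ to the bound.
\end{proof}

Each iterate is defined through many evaluations of the previous one, so a recursive implementation would take time exponential in $K$. This is avoided because the matrices of stage $t$ depend on the scenario only through $\xi_t$.

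\begin{theorem}[Implementation]\label{thm:impl}
If each $\xi_t$ takes at most $m$ values with known probabilities, then $\bar x$ can be constructed with $K(r+Tmr^2)$ calls and evaluated without further calls. For arbitrary noises, it can be constructed with $K(r+3KTpr^2)$ calls, after which $\bar x_t$ can be computed at time $t$ with $Kr^2$ further calls. All other work is polynomial in these numbers and $n$.
\end{theorem}

\begin{proof}
Denote the matrices of the $k$th compression by $M^k_t$ and $C^k_t$. Evaluating $y^k$ at a scenario $\xi$ takes one call, one projection on $D(\xi)$ and, if $k>1$, multiplications by the matrices $M^{k-1}_t(\xi_t)$ and $C^{k-1}_t(\xi_t)$. Computing $S(z)$ and $C^k_t(z)$ for one pair $(t,z)$ takes $r^2$ evaluations of $y^k$ and the vectors $\phi_{t-1}(\alpha^{ij})$, which are products of matrices from earlier stages of the same compression. The initialization takes $r$ evaluations. In the finite case, we can thus tabulate the matrices at all values of the noises, in increasing order of $k$ and, for each $k$, of $t$. This gives the first claim.

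In the general case, we draw all the samples of all the iterations in advance. Let $\Xi'_t$ be the set of values of $\xi_t$ that occur in them. It has at most $K(r+Tr^2+p)\le3Kp$ elements. For $z\in\Xi'_t$, all the scenarios $(\alpha^{ij},z,\beta^j)$ belong to $\Xi'_1\times\dots\times\Xi'_T$, and \eqref{emp} involves only points of $\Xi'_t$. We can therefore tabulate the matrices on the sets $\Xi'_t$ exactly as before, storing also the factors $Q$.

When a new value $z$ of $\xi_t$ is observed, we compute $M^k_t(z)$ and $C^k_t(z)$ for $k=1,\dots,K$ in turn. The scenarios needed for the $k$th pair have $z$ as their $t$th coordinate and tabulated values elsewhere, so all the required matrices of iteration $k-1$ are available. This takes $Kr^2$ calls. Together with the matrices computed at the earlier observations, it determines $\bar x_t$. All the matrices have at most $rn$ rows and columns, which gives the last claim.
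\end{proof}

\section{Rank and the dimension of Bellman equations}\label{sec:dim}

This section constructs nearly optimal solutions of low rank for \eqref{ref}. We represent the state as an average of finitely many points, as in the inner approximations of \cite{pmf13}. The weights of the points then evolve linearly. The following lemma bounds the number of points. It is a version for functions of the polyhedral approximation theorem of Bronshtein and Ivanov \cite{bi75}.

\begin{lemma}\label{lem:int}
Let $J$ be a convex function on $[0,1]^d$ that is $\Lambda$-Lipschitz in the $\ell^1$-norm, and let $\delta>0$. There is a set $\cZ\subset[0,1]^d$ of at most $(3+\frac92\sqrt{d\Lambda/\delta})^d$ points and nonnegative Borel functions $(\mu_z)_{z\in\cZ}$ such that, for all $x\in[0,1]^d$,
\begin{equation}\label{bary}
\sum_z\mu_z(x)=1,\qquad\sum_z\mu_z(x)z=x,\qquad\sum_z\mu_z(x)J(z)\le J(x)+\delta.
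\end{equation}
\end{lemma}

\begin{proof}
Set $J=+\infty$ outside the cube. Let $a:=2\sqrt{\delta/(d\Lambda)}$ and partition $[-1,2]^d$ into $\lceil3/a\rceil^d$ cells with sides at most $a$. Consider the pairs $(x,v)$ with $v\in\partial J(x)\cap[-\Lambda,\Lambda]^d$. We classify them by the cell that contains $x+v/\Lambda$ and by the sets $\{i\mid x_i=0\}$ and $\{i\mid x_i=1\}$. There are at most $(3+9/a)^d$ classes. Choose one representative from each nonempty class and let $\cZ$ consist of their first components.

Let $v\in\reals^d$ and let $x$ attain the supremum in $J^*(v)=\sup_x\{v\cdot x-J(x)\}$. By the Lipschitz property, $x_i=1$ if $v_i>\Lambda$ and $x_i=0$ if $v_i<-\Lambda$. The projection $\bar v$ of $v$ on $[-\Lambda,\Lambda]^d$ belongs to $\partial J(x)$. Indeed, given $x'$ in the cube, let $x''$ agree with $x$ in the coordinates where $|v_i|>\Lambda$ and with $x'$ in the others. Then
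\[
J(x')\ge J(x'')+\bar v\cdot(x'-x'')\ge J(x)+v\cdot(x''-x)+\bar v\cdot(x'-x''),
\]
and the right side equals $J(x)+\bar v\cdot(x'-x)$.

Let $(z,v')$ represent the class of $(x,\bar v)$. Since $z_i=x_i$ whenever $|v_i|>\Lambda$,
\begin{align*}
J^*(v)-[v\cdot z-J(z)]&=\bar v\cdot(x-z)+J(z)-J(x)\le(\bar v-v')\cdot(x-z)\\
&\le\frac\Lambda4\Big|x-z+\frac{\bar v-v'}\Lambda\Big|^2\le\frac{\Lambda da^2}4=\delta.
\end{align*}
Let $\hat J(x)$ be the minimum of $\sum_z\mu_zJ(z)$ over probability vectors $\mu$ on $\cZ$ with mean $x$. The function $\hat J$ is polyhedral, and we have shown that $\hat J^*\ge J^*-\delta$. Thus $\hat J\le J+\delta$. The pairs $(x,\mu)$ with $\mu\ge0$ that satisfy \eqref{bary} therefore form a compact set with a nonempty section over every point of the cube. Such a set has a Borel selection.
\end{proof}

\begin{theorem}[Solutions of low rank]\label{thm:low}
Assume that \eqref{ref} satisfies (R3) and has a finite optimum value. For every $\eps>0$, it has an $\eps$-optimal solution $(Z,Y)$ in which the rank of $Y$ is bounded by \eqref{rho}.
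\end{theorem}

\begin{proof}
We use the facts that the infimum of a normal integrand is measurable and that, where it is finite, it is attained within any given positive tolerance by a measurable function; see \cite[Theorem~14.37, Proposition~14.33 and Corollary~14.6]{rw98}. The functions $J_t(\cdot,\theta)$ are convex, since partial minimization and expectation preserve convexity.

Let $v^*$ be the optimum value and $\delta:=\eps/(2T)$. For any $(Z,Y)$ feasible in \eqref{ref}, independence of the noises and \eqref{be} give
\[
E[H_t+J_t(Z_t,\theta_t)]\ge EJ_{t-1}(Z_{t-1},\theta_{t-1}),
\]
where $H_t$ is evaluated as in \eqref{ref}. Since $J_1,\dots,J_T$ are bounded, summation gives $\inf_zJ_0(z,\theta_0)\le v^*$. Choose $z_0$ with $J_0(z_0,\theta_0)\le v^*+\delta$.

For $t=1,\dots,T-1$ and $\theta\in\Theta$, Lemma~\ref{lem:int} applied to $J_t(\cdot,\theta)$ gives a set $\cZ^{t,\theta}$ and functions $\mu^{t,\theta}_z$. Define the sets of {\em nodes}
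\[
\cV_0:=\{(z_0,\theta_0)\},\qquad\cV_t:=\{(z,\theta)\mid\theta\in\Theta,\ z\in\cZ^{t,\theta}\}.
\]
Their cardinalities are bounded by \eqref{rho}, because $9/\sqrt2<7$. For $t=1,\dots,T$ and each $\nu=(z,\theta)\in\cV_{t-1}$, the number $J_{t-1}(\nu)$ is finite. By \eqref{be}, there is thus a vector $b^t_\nu$ and measurable functions $a^t_\nu$ and $\zeta^t_\nu$ of $\xi_t$, the latter with values in the cube, such that
\begin{equation}\label{near}
E\big[H_t(z,b^t_\nu,a^t_\nu,\zeta^t_\nu,\theta,\xi_t)+J_t(\zeta^t_\nu,\vartheta_t(\theta,\xi_t))\big]\le J_{t-1}(\nu)+\delta.
\end{equation}

Let $\pi_0:=1$ and, for $t=1,\dots,T-1$ and $(z',\theta')\in\cV_t$,
\begin{equation}\label{pi}
\pi_t(z',\theta'):=\sum_{\nu=(z,\theta)\in\cV_{t-1}}1_{\{\vartheta_t(\theta,\xi_t)=\theta'\}}\,\mu^{t,\theta'}_{z'}(\zeta^t_\nu(\xi_t))\,\pi_{t-1}(\nu).
\end{equation}
By induction, $\pi_t$ is an $\F_t$-measurable probability vector on $\cV_t$, supported by the nodes whose second component is $\theta_t$. Define $(Z,Y)\in\N$ by $Z_0:=z_0$ and
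\begin{equation}\label{avg}
(Y^b_{t-1},Y^a_t,Z_t):=\sum_{\nu\in\cV_{t-1}}\pi_{t-1}(\nu)\,\big(b^t_\nu,a^t_\nu(\xi_t),\zeta^t_\nu(\xi_t)\big).
\end{equation}
By the second relation in \eqref{bary}, $Z_t=\sum_{(z,\theta)\in\cV_t}\pi_t(z,\theta)z$ for $t<T$. Convexity of $H_t$ thus gives
\[
H_t(Z_{t-1},Y^b_{t-1},Y^a_t,Z_t,\theta_{t-1},\xi_t)\le\sum_{\nu=(z,\theta)\in\cV_{t-1}}\pi_{t-1}(\nu)H_t(z,b^t_\nu,a^t_\nu,\zeta^t_\nu,\theta,\xi_t).
\]
Let $v_t:=E\sum_{\nu\in\cV_t}\pi_t(\nu)J_t(\nu)$ for $t<T$ and $v_T:=0$. By the third relation in \eqref{bary},
\[
v_t\le E\sum_{\nu=(z,\theta)\in\cV_{t-1}}\pi_{t-1}(\nu)J_t(\zeta^t_\nu,\vartheta_t(\theta,\xi_t))+\delta,
\]
where $\delta$ can be omitted for $t=T$. We combine the last two inequalities with \eqref{near} and the independence of $\pi_{t-1}$ and $\xi_t$. This gives $EH_t+v_t\le v_{t-1}+2\delta$, with $\delta$ in place of $2\delta$ for $t=T$. The objective value of $(Z,Y)$ is thus at most $v_0+(2T-1)\delta\le v^*+\eps$.

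Finally, \eqref{pi} is a linear recursion whose coefficients at time $t$ depend on $\xi_t$ only. By \eqref{avg}, $Y_{>s}$ is therefore a linear function of $\pi_s$ with coefficients that depend on $\xi_{>s}$ only. This is an expansion \eqref{rank} with the bounded functions $\pi_s(\nu)$, $\nu\in\cV_s$, in the role of the $e_i$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:rank}, \ref{thm:dim} and \ref{thm:lb}}\label{sec:proofs}

Once the states are eliminated, \eqref{oc} becomes an instance of \eqref{sp} with $x_t=U_t$.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
We run the algorithm of Section~\ref{sec:sub} with
\[
K:=\lceil(18\kappa R/\eps)^2\rceil,\qquad r:=\rho T^2K^2.
\]
If $\|U\|_*\le TR\sqrt\rho$, the three error terms in Theorem~\ref{thm:conv} are at most $2$, $8$ and $8$ times $\kappa R/\sqrt K$, so their sum is at most $\eps$. By \eqref{nuc}, this covers all feasible policies of rank at most $\rho$. The complexity bounds follow from Theorem~\ref{thm:impl}. In particular, $K(r+Tmr^2)\le2m\rho^2T^5K^5$.
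\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
By (A) and (R2), the optimum value of \eqref{ref} is finite. Let $(Z,Y)$ be the solution given by Theorem~\ref{thm:low}. By (R1) and (R2), the policy $U_t=\Pi_tY_t$ is feasible and $\eps$-optimal in \eqref{oc}. Applying the maps $\Pi_t$ to an expansion \eqref{rank} of $Y$ gives one for $U$ with the same number of terms. The remaining claims follow from Theorem~\ref{thm:rank} and the inequality $(3+7u)^2\le18+98u^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let the noises be fair coins, so that there are $2^T=\rho^2$ scenarios. Let the only control be $U^a_T\in[-1,1]$ and the only cost be $-a(\xi)U^a_T$, where $a$ takes values in $\{-1,1\}$. The optimum value $-1$ is attained by $U^a_T=a$. At time $s$, this policy has an expansion \eqref{rank} with $\min\{2^s,2^{T-s}\}\le\rho$ terms.

Choose the signs $a(\xi)$ independently and uniformly. Each call reveals only the sign of the scenario at which it is made. Given the answers and the randomness of the algorithm, the other signs have mean zero, so their scenarios contribute nothing to the expected cost. The queried scenarios contribute at least $-1/2$. The error averaged over $a$ is thus at least $1/2$, so the same holds for some $a$.
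\end{proof}

\section{State constraints and a stopping criterion}\label{sec:ext}

Constraints that couple the stages, such as bounds on the state, can be written as $x\in{\cal C}(\xi)$ for a measurable nonempty closed convex set ${\cal C}\subset D$. The integrand
\[
f_\sigma(x,\xi):=f(x,\xi)+\sigma\mathop{\rm dist}(x,{\cal C}(\xi)),\qquad\sigma>0,
\]
satisfies (A) with $\kappa+\sigma$ in place of $\kappa$. Its subgradients require a projection on ${\cal C}(\xi)$ for a single scenario. Theorem~\ref{thm:rank} applied to $f_\sigma$ gives a policy $\bar x$ with $\EE[Ef_\sigma(\bar x)]\le Ef(w)+\eps$ for every policy $w$ of rank at most $\rho$ that satisfies the constraints. If there is such a $w$, it follows that
\[
\EE[Ef(\bar x)]\le Ef(w)+\eps,\qquad\EE E\mathop{\rm dist}(\bar x,{\cal C})\le(2\kappa R+\eps)/\sigma.
\]
This requires no constraint qualification. Suppose, in addition, that we have a nonanticipative map $\cal R$ from $D(\xi)$ to ${\cal C}(\xi)$ with $|{\cal R}(x,\xi)-x|\le c\mathop{\rm dist}(x,{\cal C}(\xi))$. For $\sigma=c\kappa$, we then have $f({\cal R}(x,\xi),\xi)\le f_\sigma(x,\xi)$, so ${\cal R}(\bar x,\xi)$ satisfies the constraints exactly and has the same cost guarantee. The rank bound of Theorem~\ref{thm:dim} holds for constrained problems as well, since its proof does not use the form of the feasible set.

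Unlike SDDP, the algorithm produces no lower bound on the optimum value, so in general it does not reveal whether $\rho$ was large enough. For smooth costs, this can be tested with the duality gap of Frank and Wolfe \cite{fw56}. Given a feasible policy $x$ of \eqref{sp}, let $\bar g_t:=E_t[g_t(x(\xi),\xi)]$ and
\[
\Gamma(x):=E\max_{u\in D}\bar g\cdot(x-u).
\]

\begin{theorem}[Stopping criterion]\label{thm:stop}
Let $v^*$ be the optimum value of \eqref{sp}. Every feasible policy $x$ satisfies $Ef(x)-v^*\le\Gamma(x)$. If $g(\cdot,\xi)$ is $\kappa'$-Lipschitz on $D(\xi)$ for every $\xi$, then also
\[
\Gamma(x)\le\frac{Ef(x)-v^*}\eta+2\kappa'R^2\eta\qquad\forall\eta\in(0,1].
\]
The number $\Gamma(x)$ can be estimated within $\eps$ with probability $1-\delta$ from a number of calls and evaluations of $x$ that is polynomial in $T$, $\kappa R/\eps$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
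For a feasible policy $w$, (A) and adaptedness give $Ef(x)-Ef(w)\le\langle\bar g,x-w\rangle\le\Gamma(x)$. Since $D$ is a product of adapted compact sets, the maximum in $\Gamma(x)$ is attained by a feasible policy $u$. In the smooth case,
\[
v^*\le Ef(x+\eta(u-x))\le Ef(x)-\eta\Gamma(x)+2\kappa'R^2\eta^2,
\]
which is the second claim.

To estimate $\Gamma(x)$, draw a scenario and replace each $\bar g_t$ by an average over $q$ independent continuations of $\xi^t$. The resulting vector has mean square error at most $\kappa^2/q$ and norm at most $\kappa\sqrt{T+1}$. The function $v\mapsto\max_{u\in D}v\cdot(x-u)$ is $2R$-Lipschitz. We thus get an estimate with bias at most $2\kappa R/\sqrt q$ and values in $[0,2\kappa R\sqrt{T+1}]$. The last claim follows by averaging independent estimates and applying Hoeffding's inequality.
\end{proof}

For smooth costs, one can thus double $\rho$ until the estimate of $\Gamma(\bar x)$ falls below the desired tolerance. With $\eta:=\min\{1,\eps/(4\kappa'R^2)\}$, every $(\eps\eta/2)$-optimal policy satisfies $\Gamma\le\eps$. In this case, no prior bound on the rank or on the hidden dimension is needed.

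\end{document}
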